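# A SHARP MAXIMAL INEQUALITY AND THE CENTRAL LIMIT THEOREM FOR LIPSCHITZ FUNCTIONS ON THE PLANE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. – For independent observations from any distribution on the plane with a finite first moment, the paper determines the expected supremum of the empirical process indexed by the 1-Lipschitz functions, within a universal constant, at every sample size. The answer is the value of a deterministic minimization problem: it is the best bound obtainable by expanding the functions linearly in a series and treating one term at a time. For distributions with a finite second moment, necessary and sufficient conditions for the functional central limit theorem follow. The upper bounds carry over to dependent observations that satisfy a variance inequality for single functions. A counterexample shows that the formula cannot hold, with a universal constant, on all metric spaces.

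MSC: primary 60E15, 60F17; secondary 60G15, 49Q22

## 1. Introduction

Let $\xi_1,\dots,\xi_n$ be independent observations from a distribution $P$ on a metric space. Put $\mathcal S_nf:=\sum_{i\le n}(f(\xi_i)-Pf)$ and $\nu_nf:=\mathcal S_nf/\sqrt n$. Write $\mathcal L$ for the set of real functions with Lipschitz constant at most one. This paper concerns the size of
$$\mathfrak m_n(P):=\mathbb P\sup_{f\in\mathcal L}|\mathcal S_nf|.$$
By Kantorovich–Rubinstein duality, $\mathfrak m_n(P)/n$ is the expected Wasserstein distance between the empirical measure and $P$.

*Remark.* – As in [18], $\mathbb P$ denotes both probability and expectation, and a set also stands for its indicator function. The letters $C$ and $c$ denote positive universal constants, and $\|Z\|_p:=(\mathbb P|Z|^p)^{1/p}$ for a random variable $Z$.

Pollard [18] showed how little the bracketing method asks of a probability model. Its main ingredients are subadditivity, an inequality for finite sets of functions, and two norms, one for the bulk of a function and one for the part lost by truncation. The Lipschitz functions on the plane mark the point where the method stops being sharp. For the uniform distribution on a square, their bracketing entropy grows like $\delta^{-2}$. The integral of Ossiander [17] just diverges, and bracketing gives the bound $\sqrt n\log n$, whereas the true order is $\sqrt{n\log n}$ [2]. For other planar distributions a functional central limit theorem (fCLT) holds.

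On the real line the exact answer comes from a simpler argument. One writes $f(y)=f(0)+\int_0^yf'(t)\,dt$, which represents $f$ as a superposition of indicator functions with coefficients bounded by one, and then applies subadditivity. In the plane there are many such linear representations. The main theorem says that the best of them is always sharp.

DEFINITION 1. – *An* expansion *consists of functions $k_1,k_2,\dots$ with $\sum_eP|k_e|<\infty$, and linear functionals $\theta_e$ with $|\theta_e(f)|\le\operatorname{Lip}(f)$, such that each Lipschitz function $f$ satisfies*
$$f=\text{constant}+\sum\nolimits_e\theta_e(f)\,k_e\qquad P\text{-almost everywhere}.$$
*Define $\Lambda_n(P)$ as the infimum of $\sum_e\|k_e\|_{(n)}$ over all expansions, where*
$$\|k\|_{(n)}:=\inf\big\{\,nP|k'|+\sqrt{nP(k'')^2}:\ k=k'+k''\big\}.$$

THEOREM 2. – *For every $n$ and every $P$ on $\mathbb R^2$ with a finite first moment,*
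$$c\,\Lambda_n(P)\le\mathfrak m_n(P)\le2\Lambda_n(P).$$

No density, bounded support, or regularity is assumed. The content lies in the lower bound. An optimal way of transporting the sample to $P$ depends nonlinearly on the whole sample, and the theorem asserts that this freedom gains only a constant factor.

THEOREM 3. – *For $P$ on $\mathbb R^2$ with a finite second moment, the following are equivalent.*

(i) *The process $\{\nu_nf:f\in\mathcal L\}$ satisfies a fCLT.*

(ii) *$\mathfrak m_n(P)=O(\sqrt n)$.*

(iii) *The $P$-Brownian bridge indexed by $\mathcal L$ has a version with bounded paths.*

(iv) *There is an expansion with $\sum_e\sqrt{Pk_e^2}<\infty$.*

(v) *The trace of the square root of the covariance matrix of $F(\xi_1)$ stays bounded as $F$ ranges over the 1-Lipschitz maps from $\mathbb R^2$ into Euclidean spaces of all dimensions.*

Conditions (iv) and (v) are variational rather than closed-form tests. One expansion certifies that the fCLT holds, and one sequence of maps certifies that it fails.

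An expansion involves the probability model through only one function at a time, which gives a result for dependent observations.

COROLLARY 4. – *Let the $\xi_i$ be possibly dependent, each with the same distribution $P$ on $\mathbb R^2$ having a finite first moment. Suppose $\operatorname{var}(\mathcal S_ng)\le\kappa^2nPg^2$ for all $g$ in $\mathcal L^2(P)$, with $\kappa\ge1$. Then $\mathbb P\sup_{\mathcal L}|\mathcal S_nf|$ is at most $C\kappa$ times its value under independence. If one $\kappa$ works for all $n$, and $P$ has a finite second moment and satisfies the conditions of Theorem 3, then $\{\nu_nf:f\in\mathcal L\}$ is asymptotically tight.*

The assumption covers pairwise independent observations, and stationary sequences with summable $\rho$-mixing coefficients.

Some restriction on the geometry is necessary.

THEOREM 5. – *For each $K$ there is a distribution $P$ on a finite metric space for which $\Lambda_n(P)\ge K\,\mathfrak m_n(P)>0$ for all large $n$.*

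I do not know whether Theorems 2 and 3 hold in $\mathbb R^d$ for $d\ge3$.

Section 2 collects three lemmas. Section 3 proves the Gaussian form of Theorem 2, from which Sections 4 and 5 deduce the positive results. Section 6 contains the counterexample. Earlier work is discussed in Section 7.

## 2. Dyadic squares

Fix a half-open square $R_0$. A *square* will mean one of its dyadic subsquares. A square $Q$ has side $\ell_Q$, center $c_Q$, and dyadic parent $\widehat Q$. Write $Q^*$ for the concentric square of side $20\ell_Q$.

For a finite measure $\nu$, define $a_Q:=\ell_Q\sqrt{\nu Q}$. By Cauchy–Schwarz,
$$\sum a_Q\le\sqrt{\operatorname{area}(B)\,\nu B}\qquad\text{for disjoint squares contained in }B.\tag{1}$$
This is the inequality that requires the dimension to be two.

Call a family of squares *$K$-sparse* if its members inside any square $S$ have areas summing to at most $K\ell_S^2$. For $\epsilon=2^{-k}$, the *$\epsilon$-frame* of $Q$ is the union of the subsquares of side $\epsilon\ell_Q$ that touch the boundary of $Q$. Call $Q$ *$\epsilon$-thick* if its $\epsilon$-frame has measure greater than $16\epsilon\,\nu Q$.

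LEMMA 6. – *The sum of $a_Q$ over a $K$-sparse family of subsquares of $R$ is at most $2Ka_R$. The sum over the $\epsilon$-thick subsquares of $R$ is at most $\epsilon^{-2}a_R$.*

*Proof.* – The maximal subsquares of $R$ with $\nu Q>u^2\ell_Q^2$ have total area at most $\min(\ell_R^2,\nu R/u^2)$. For a sparse family, therefore,
$$\sum a_Q=\int_0^\infty\sum\ell_Q^2\{\nu Q>u^2\ell_Q^2\}\,du\le K\int_0^\infty\min(\ell_R^2,\nu R/u^2)\,du=2Ka_R.$$

The frame of a thick $Q$ has a fraction $\alpha\le4\epsilon$ of its area and a fraction $p>16\epsilon$ of its measure. By (1), the sum of $a_{Q'}$ over the squares $k$ generations below $Q$ is at most
$$a_Q\big(\sqrt{\alpha p}+\sqrt{(1-\alpha)(1-p)}\big)\le a_Q\big(1-\tfrac12(\sqrt p-\sqrt\alpha)^2\big)\le(1-2\epsilon)a_Q.$$
Let $\sigma_j\le a_R$ be the sum of all $a_Q$ in the $j$th generation below $R$. The thick squares of that generation contribute at most $(\sigma_j-\sigma_{j+k})/(2\epsilon)$. Sum over $j$ to get the bound $ka_R/(2\epsilon)$. □

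For a Lipschitz map $h$ from the plane into a Euclidean space, let $A_Q(h)$ be the Lebesgue average over $Q$ of the derivative $Dh$. It is a matrix with two columns, whose Hilbert–Schmidt norm will be written $|A_Q(h)|$. Define
$$\omega_Q(h)^2:=\ell_Q^{-4}\inf_b\int_{Q^*}|h(x)-b-A_Q(h)x|^2\,dx.$$
Say that $h$ is *$\beta$-flat on $Q$* if
$$|h(x)-h(y)-A_Q(h)(x-y)|\le\beta\ell_Q\qquad\text{for all }x,y\in Q^*.$$
The next lemma is a form of a theorem of Dorronsoro [11].

LEMMA 7. – *If $\operatorname{Lip}(h)\le2$ then, for each square $R$,*
$$\sum_{Q\subseteq R}\omega_Q(h)^2\ell_Q^2+\sum_{Q\subsetneq R}|A_Q(h)-A_{\widehat Q}(h)|^2\ell_Q^2\le C\ell_R^2.$$
*For $0<\beta\le1$, the squares on which $h$ is not $\beta$-flat form a $C\beta^{-4}$-sparse family.*

*Proof.* – The second sum is bounded by orthogonality of martingale differences.

For the first, write $\|\cdot\|$ for the Lebesgue $L^2$ norm. By subtracting a constant and cutting off outside $R^*$, we may assume that $h$ has compact support and $\|Dh\|\le C\ell_R$. For smooth $u$,
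$$\sum_{\ell_Q=\ell}\omega_Q(u)^2\ell^2\le C\min\big(\ell^2\|D^2u\|^2,\ \ell^{-2}\|u\|^2+\ell^{-1}\|u\|\,\|Du\|\big).$$
The first bound comes from two applications of Poincaré's inequality. For the second, write $A_Q(u)$ as a boundary integral and use the trace inequality.

Split $h$ into orthogonal pieces $h_k$ with frequencies of size between $2^k$ and $2^{k+1}$. For $u=h_k$ the right-hand side is at most $C\min(2^k\ell,(2^k\ell)^{-1})\|Dh_k\|^2$. The triangle inequality in $k$, followed by Young's convolution inequality, bounds the sum over all $\ell$ by $C\sum_k\|Dh_k\|^2\le C\ell_R^2$.

If $h$ is not $\beta$-flat on $Q$ then, for each $b$, the Lipschitz function $|h(x)-b-A_Q(h)x|$ exceeds $\beta\ell_Q/4$ on a subset of $Q^*$ with area at least $c\beta^2\ell_Q^2$. Thus $\omega_Q(h)\ge c\beta^2$, which gives the last assertion. □

The third lemma truncates the slopes of a map. It averages over about $\log(1/\delta)$ truncation levels, and the resulting logarithm in assertion (d) is what will make the accumulated errors summable.

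LEMMA 8. – *Let $V$ be a 2-Lipschitz map from the plane into a Euclidean space $H$, which is $\beta$-flat on $R$ with $A_R(V)=0$. Suppose $20\beta\le\delta\le\delta_*$, where $\delta_*$ is a small universal constant. For $g$ standard normal in $H$, put $v:=\langle g,V\rangle$ and*
$$m(Q)^2:=\mathbb P\max_{Q\subseteq Q'\subseteq R}\big(|A_{Q'}(v)|^2+\omega_{Q'}(v)^2\big)\qquad\text{for }Q\subseteq R.$$
*Then $m(R)\le\delta$, and there is a nonrandom 1-Lipschitz map $\widetilde V:\mathbb R^2\to H$ with the following properties.*

(a) *There are seminorms $p_x$ on $H$, with $\|p_x(g)\|_8\le C\sqrt\delta$, for which*
$$|\langle z,\widetilde V(x)-\widetilde V(y)\rangle|\le|x-y|\big(p_x(z)+p_y(z)\big)\qquad\text{for }x,y\in R,\ z\in H.$$
*In particular, $\widetilde V$ is $C\sqrt\delta$-Lipschitz on $R$.*

(b) *$|\widetilde V(x)-\widetilde V(y)|\le\beta\ell_R$ for $x,y\in R$.*

(c) *If $m(Q)\le\delta$ then $|V-\widetilde V|\le2\ell_Q$ on $Q$.*

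(d) *If $V$ is $\beta'$-flat on $Q\subseteq R$ then, for some $\kappa$ in $[0,1]$,*
$$|A_Q(\widetilde V)-\kappa A_Q(V)|\le C\beta'+C\,\frac{m(Q)\wedge1}{\log(1/\delta)}.$$

*Proof.* – Flatness gives $m(R)=\omega_R(V)\le20\beta$.

Let $\phi$ be a smooth, even probability density supported by the unit disc. Define $V(y,t):=\int V(y+tz)\phi(z)\,dz$ for $t\ge0$, and define $v(y,t)$ similarly. Let $M(x,s)$ be the supremum of the length of the gradient of $v(y,t)$, in all three variables, over the cone
$$\Gamma(x,s):=\{(y,t):|y-x|<t-s,\ t\le4\ell_R\}.$$

Suppose $x\in Q\subseteq R$ and $(y,t)\in\Gamma(x,\ell_Q)$. Choose $Q'$ between $Q$ and $R$ with $\ell_{Q'}\le t\le4\ell_{Q'}$. The disc of radius $t$ about $y$ lies in $(Q')^*$, and smoothing preserves affine functions. The gradient at $(y,t)$ therefore has length at most $|A_{Q'}(v)|+C\omega_{Q'}(v)$. Hence, for a universal $C_1$,
$$\|M(x,\ell_Q)\|_2\le C_1m(Q)\qquad\text{for }x\in Q.$$

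For $x\in R$ and $i=1,\dots,N:=\lfloor\frac12\log_2(1/\delta)\rfloor$, define
$$s_i(x):=\inf\{s>0:\|M(x,s)\|_2\le C_12^i\delta\},\qquad V^i(x):=V(x,s_i(x)).$$
Then
$$s_i\le\ell_Q\text{ on }Q\qquad\text{whenever }m(Q)\le2^i\delta.\tag{2}$$
In particular $s_i\le\ell_R$. By monotone convergence, $M_i(x):=M(x,s_i(x))$ satisfies $\|M_i(x)\|_2\le C_12^i\delta$.

If $r=|x-y|$ then $\Gamma(y,s+r)\subseteq\Gamma(x,s)$, so $s_i$ is 1-Lipschitz. Travel in a straight line from $(x,s_i(x))$ to $(y,s_i(x)+r)$, then vertically down to $(y,s_i(y))$. Each leg has length at most $2r$. After an arbitrarily small upward shift, the legs lie in $\Gamma(x,s_i(x))$ and $\Gamma(y,s_i(y))$ respectively. Thus
$$|\langle g,V^i(x)-V^i(y)\rangle|\le2|x-y|\big(M_i(x)+M_i(y)\big).$$
Taking $L^2$ norms shows that $\operatorname{Lip}(V^i)\le4C_12^i\delta$.

Put $\widetilde V:=N^{-1}\sum_iV^i$ on $R$, and extend it by nearest-point projection onto the closure of $R$. Assertion (a) holds with $p_x(g):=2N^{-1}\sum_iM_i(x)$, because all moments of a seminorm of a Gaussian vector are comparable [16, Chapter 3]. Assertion (b) holds because $\widetilde V(x)$ is an average of values of $V$ on $R^*$. Assertion (c) follows from (2).

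For (d), let $\kappa$ be the fraction of indices with $m(Q)\le2^i\delta$. For such an index and $x\in Q$, the vector $V^i(x)-A_Q(V)x$ is an average of values $V(y)-A_Q(V)y$ with $y\in Q^*$. It therefore varies by at most $\beta'\ell_Q$ over $Q$, which gives $|A_Q(V^i)-A_Q(V)|\le2\beta'$. For the other indices, the bounds on $\operatorname{Lip}(V^i)$ form a geometric series with sum at most $C(m(Q)\wedge1)$. □

## 3. Gaussian noise

Let $\mu$ be a finite measure on the plane with a finite second moment, and let $W$ be the isonormal process on $\mathcal L^2(\mu)$. Put $\mathcal L_0:=\{f\in\mathcal L:f(0)=0\}$ and
$$G(\mu):=\mathbb P\sup_{f\in\mathcal L_0}W(f),$$
interpreted as the supremum of the expected maxima over finite subsets.

THEOREM 9. – *If $G(\mu)<\infty$, there are functions $k_e$ with $\sum_e\sqrt{\mu k_e^2}\le C\,G(\mu)$, and linear functionals with $|\theta_e(f)|\le\operatorname{Lip}(f)$, such that $f=f(0)+\sum_e\theta_e(f)k_e$ almost everywhere $[\mu]$, for each Lipschitz $f$.*

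The work lies in a special case. Suppose $\mu$ is a probability measure whose support is a finite subset $X$ of $\{1\le|y|<2\}$. Define
$$\Lambda:=\max\sum_{y\in X}\sqrt{\mu\{y\}}\,F_0(y)_y,\tag{3}$$
where $F_0$ ranges over the 1-Lipschitz maps from $X\cup\{0\}$ into the Euclidean space $\mathbb R^X$ with $F_0(0)=0$. The subscript $y$ denotes a coordinate.

LEMMA 10. – *In this special case, $\Lambda\le C(G(\mu)+1)$.*

A Gaussian projection of $F_0$ can be well correlated with $W$, but it is Lipschitz only in mean square. We will rebuild it recursively, from large squares to small. The current slope is stored as a vector in an approximate tangent plane to the graph of $F_0$. When the plane turns, projection shortens the vector, which makes room for new noise. The noise is switched off whenever the vector is too long.

*Proof.* – Let $F_0$ achieve the maximum. Each summand in (3) is nonnegative, for otherwise we could change the sign of a coordinate. The summands define a measure $\lambda$ on $X$ with total mass $\Lambda$. Apply the notation of Section 2 to the measure $\nu:=\mu+\lambda/\Lambda$, which has mass 2.

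By Kirszbraun's theorem, extend $F_0$ to a 1-Lipschitz map on the plane with $|F_0|\le2$. Define
$$F(x):=(x,F_0(x))\in H:=\mathbb R^2\oplus\mathbb R^X.$$
Abbreviate $A_Q(F)$ to $A_Q$, and note that $|A_Qz|\ge|z|$. Let $\Pi_Q$ be the orthogonal projection onto the two-dimensional range of $A_Q$.

*The tree.* Put $\delta(t):=\delta_02^{-\lfloor\eta t\rfloor}$, for small universal constants $\eta$ and $\delta_0$ to be chosen in that order, with $\delta_0$ a power of two. Let $R_0$ be centered at the origin with side $200\delta_0^{-6}$. Because $|F_0|\le2$, the map $F$ is $\delta_0^6$-flat on $R_0$.

We select certain squares as *nodes*. Each node $R$ carries a time $t_R$ and the parameter $\delta_R:=\delta(t_R)$. The root is $R_0$, with time zero. Given a node $R$, apply Lemma 8 to $V_R:=(I-\Pi_R)F$ with $\delta=\delta_R$, obtaining $m_R(\cdot)$ and $\widetilde V_R$. The *children* of $R$ are the maximal squares $S\subseteq R$ for which

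1. $m_R(S)>\delta_R$;
2. both $F$ and $\widetilde V_R$ are $\delta_R^6$-flat on $S$;
3. $S$ is not $\delta_R^3$-thick;
4. $S$ contains at least two points of $X$.

Define $t_S:=t_R+(m_R(S)\wedge1)^2$, so that
$$\delta_R^2\le t_S-t_R\le1.\tag{4}$$
Then $\delta_S\ge\delta_R/2$, and condition 2 ensures that Lemma 8 applies at $S$. By condition 1, children are proper subsquares. By condition 4, the tree is finite. Along any branch, (4) gives
$$\sum\delta_R^3\le2\int_0^\infty\delta(t)\,dt+\delta_0^3\le5\delta_0/\eta.\tag{5}$$

*Late nodes have small area.* For fixed $g$, the averages $A_Q(\langle g,V_R\rangle)$ form a martingale under Lebesgue measure on $R$, starting from zero. Stop it at the children of $R$, apply Doob's inequality, and average over $g$. The result is
$$\sum_{S\text{ child of }R}m_R(S)^2\ell_S^2\le\sum_Q\big(4|A_Q-A_{\widehat Q}|^2\{Q\ne R\}+\omega_Q(F)^2\big)\ell_Q^2,$$
where $Q$ ranges over the subsquares of $R$ not strictly inside a child. Each $Q$ appears for at most two nodes.

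By Lemma 7, the total time elapsed after $t_R$, along the branch containing $x$, therefore has Lebesgue average over $x\in R$ at most a constant $C_2$. This constant does not depend on $\eta$ or $\delta_0$. The nodes in $R$ with time at least $t_R+2C_2$ cover at most half of $R$, and the maximal ones have time at most $t_R+2C_2+1$. By iteration, the nodes with time at least $t$ cover an area at most $2^{1-c_2t}\ell_{R_0}^2$, where $c_2:=1/(2C_2+1)$.

By (4), the nodes with time in $[k,k+1)$ split into at most $2\delta(k+1)^{-2}$ families of disjoint squares. Apply (1) to each family. With $\eta:=c_2/60$ we get
$$\sum_{\text{nodes }R}\delta_R^{-24}a_R\le4\ell_{R_0}\sum_{k\ge0}\delta(k+1)^{-26}2^{-c_2k/2}\le C.\tag{6}$$
Here $\delta_0$ has been fixed, small enough for Lemma 8 and with $\delta_0\le\eta/320$.

*Removal of the frames.* For each child $S$ of each node $R$, discard the points of $X$ in the $\delta_R^3$-frame of $S$. Call the remaining set $X'$. By condition 3 and (5), the discarded points have $\nu$-measure at most $160\delta_0/\eta\le1/2$. Thus $\lambda X'\ge\Lambda/2$. Moreover,
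$$|x-y|\ge\delta_R^3\ell_S\qquad\text{if }x\in X'\cap S\text{ and }y\notin S.\tag{7}$$
For the rest of the proof restrict $\mu$ and $W$ to $X'$. By Jensen's inequality, the restriction can only decrease $G(\mu)$.

*Decomposition of $F$.* Identify a map $\Phi:X'\to H$ with the operator $z\mapsto\langle z,\Phi\rangle$ from $H$ into $\mathcal L^2(\mu)$. Write $\|\Phi\|_*$ for the sum of its singular values. This norm dominates the trace taken along any two orthonormal systems, so
$$\|F\|_*\ge\lambda X'\ge\Lambda/2.$$

For $x$ in a node $R$, let $x^R$ be the center of the child containing $x$, or $x$ itself if there is no such child. Define
$$D_Rh(x):=\big(h(x^R)-h(c_R)\big)\{x\in R\}.$$
By telescoping, $F=\sum_RD_RF$ on $X'$.

Let $\mathcal H_R$ consist of the functions in $\mathcal L^2(\mu)$ that vanish outside $R$, have zero integral, and are constant on each child of $R$. These subspaces are mutually orthogonal. Write $J_R$ for the projection onto $\mathcal H_R$, and put $T_R:=J_RD_R\widetilde V_R$. I claim that
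$$\|D_RF\|_*\le\|T_R\|_*+C\delta_R^{-24}a_R.\tag{8}$$

With $Z:=V_R-\widetilde V_R$,
$$D_RF=T_R+(I-J_R)D_R\widetilde V_R+\Pi_RD_RF-Z(c_R)\{x\in R\}+Z(x^R)\{x\in R\}.$$
The three middle terms have rank at most two, vanish outside $R$, and are bounded by $C\ell_R$. They contribute at most $Ca_R$.

For the last term, let $\mathcal Q$ consist of the squares $Q\subseteq R$ with $m_R(Q)>\delta_R$ that are not strictly inside a child. The members of $\mathcal Q$ containing a point $x$ form a chain of consecutive generations. If the chain is empty then $x^R=x$, and $Z(x)=0$ by Lemma 8(c). Otherwise the chain either ends at a child or shrinks to $x$.

Put $z_Q:=Z(c_Q)-Z(c_{\widehat Q})\{\widehat Q\in\mathcal Q\}$. Then $|z_Q|\le C\ell_Q$, by the Lipschitz property or by Lemma 8(c), and
$$Z(x^R)=\sum_{Q\in\mathcal Q}z_Q\{x\in Q\}.$$
The last term therefore contributes at most $C\sum_{\mathcal Q}a_Q$.

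Each member of $\mathcal Q$ is either a child or violates one of conditions 2, 3, 4. The children contribute at most $a_R$, by (1). Violators of conditions 2 and 3 contribute at most $C\delta_R^{-24}a_R$, by Lemmas 6 and 7. Violators of condition 4 contribute at most $2a_R$, because the maximal ones are disjoint and below each of them the sum is geometric. This proves (8).

From (6) and (8),
$$\sum\nolimits_R\|T_R\|_*\ge\Lambda/2-C.\tag{9}$$

*The random function.* Take a singular value decomposition $T_Rz=\sum_k\sigma_k\langle z,z_k\rangle\psi_k$, with the $\psi_k$ in $\mathcal H_R$. Let $g_R$ equal $\sum_kW(\psi_k)z_k$ plus an independent standard normal vector in the orthogonal complement of the $z_k$. Then $g_R$ is standard normal in $H$, and
$$\mathbb P\,W(T_Rg_R)=\|T_R\|_*.$$
The pairs $(g_R,W|_{\mathcal H_R})$ for different nodes are independent.

Define vectors $u_R$ in the range of $A_R$ recursively, starting from zero at the root. For a constant $K$ to be specified, put
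$$\chi_R:=\{|u_R|\le K\},\qquad h_R:=\langle u_R,F\rangle+\chi_R\langle g_R,\widetilde V_R\rangle.$$
For a child $S$, choose $u_S$ so that $\langle u_S,F\rangle$ and $h_R$ have the same average gradient over $S$. Explicitly,
$$u_S=\Pi_Su_R+\chi_RB_SA_S(\widetilde V_R)^{\top}g_R,\qquad B_S:=A_S(A_S^{\top}A_S)^{-1}.\tag{10}$$
The operator norm of $B_S$ is at most one. Finally, define $f:=\sum_RD_Rh_R$ on $X'$.

*Variance of the slopes.* By Lemma 8(d), $A_S(\widetilde V_R)=\kappa(I-\Pi_R)A_S+E_S$, where
$$|E_S|^2\le C\delta_R^{12}+C\,\frac{t_S-t_R}{\log^2(1/\delta_R)}.$$
Because $\log(1/\delta(t))\ge c(1+t)$, the sum of the $|E_S|^2$ along any branch is at most $C$.

For a unit vector $z$, put $z':=\Pi_Sz$. Then
$$\langle z,u_S\rangle=\langle\Pi_Rz',u_R\rangle+\chi_R\big\langle g_R,\ \kappa(I-\Pi_R)z'+E_SB_S^{\top}z\big\rangle.$$
The two terms are orthogonal, because $g_R$ is independent of $u_R$. Define $\tau_R:=\max(2,\sup_{|z|=1}\mathbb P\langle z,u_R\rangle^2)$. We obtain the recursive inequality
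$$\mathbb P\langle z,u_S\rangle^2\le\tau_R|\Pi_Rz'|^2+2|(I-\Pi_R)z'|^2+2|E_S|^2\le\tau_R+2|E_S|^2.$$
Thus every $\tau_R$ is bounded by a constant $C_3$ that does not depend on $K$. As $u_R$ lies in a fixed plane, $\mathbb P|u_R|^2\le2C_3$. Choose $K:=2\sqrt{C_3}$, which makes $\mathbb P\chi_R\ge1/2$.

*Correlation with the noise.* The vector $u_R$ is independent of $(g_R,W|_{\mathcal H_R})$. Hence
$$\mathbb P\,W(J_RD_Rh_R)=(\mathbb P\chi_R)\|T_R\|_*.$$
The remainder $(I-J_R)D_Rh_R$ is the indicator of $R$ multiplied by a random variable with $L^2$ norm at most $C\ell_R$. Its contribution is at most $Ca_R$ in absolute value. From (6) and (9),
$$\mathbb P\,W(f)\ge\Lambda/4-C.\tag{11}$$

*Increments of $f$.* Fix $x$ in $X'$, and let $R_0\supset\dots\supset R_k$ be the nodes containing it. Replace subscripts $R_i$ by $i$.

By (10), the length of $u_i$ can increase only from a value at most $K$. Consequently
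$$U(x):=\max_i|u_i|\le K+\max_{i<k}|A_{R_{i+1}}(\widetilde V_i)^{\top}g_i|.$$
Also put $U'(x):=\max_ip_{x,i}(g_i)$, with $p_{x,i}$ the seminorm from Lemma 8(a) for the node $R_i$. In both maxima the $i$th term has eighth moment at most $C\delta_i^4$. By (5), $\|U(x)\|_8+\|U'(x)\|_8\le C$.

For $i\ge1$ define
$$r_i(x):=(h_i-h_{i-1})(x)-(h_i-h_{i-1})(c_i).$$
The function $\langle u_i,F\rangle-h_{i-1}$ has average gradient zero over $R_i$. By condition 2 and Lemma 8(b),
$$|r_i(x)|\le2U(x)\delta_{i-1}^6\ell_i+|\langle g_{i-1},z\rangle|+|\langle g_i,z'\rangle|$$
for nonrandom vectors $z,z'$ of length at most $\delta_{i-1}^6\ell_i$. Thus $\|r_i(x)\|_8\le C\delta_{i-1}^6\ell_i$.

Rearranging the definition of $f$ gives, for each $j\le k$,
$$f(x)=b_j+h_j(x)+\sum_{i>j}r_i(x),\tag{12}$$
where $b_j$ is the same for all points of $R_j$, and $b_0=-h_0(0)$. The case $j=0$ shows that $\|f(x)\|_8\le C$. Define
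$$M(x):=|f(x)|+2U(x)+U'(x)+\sum_{i\ge1}\frac{|r_i(x)|}{\delta_{i-1}^3\ell_i}.$$
By (5), $\|M(x)\|_8\le C$.

For another point $y$ of $X'$, let $R_j$ be the last node containing both points. By (7), $|x-y|\ge\delta_{i-1}^3\ell_i$ for all $i>j$, and similarly along the branch for $y$. Apply (12) to both points, and Lemma 8(a) to $h_j$, to get
$$|f(x)-f(y)|\le|x-y|\big(M(x)+M(y)\big).\tag{13}$$
With $f(0):=M(0):=0$, the inequality holds on $X'\cup\{0\}$, because $|x|\ge1$ on $X'$.

*A final truncation.* By (13), $f$ is $2L$-Lipschitz on the random set $\{M\le L\}$. Let $f^*$ be the largest $2L$-Lipschitz extension from that set, and put $h:=f-f^*$. With $M^*:=M(x)\vee M(y)$,
$$\|h(x)-h(y)\|_2\le4|x-y|\,\big\|M^*\{M^*>L\}\big\|_2\le C|x-y|/L.$$

Write $W(h)=\sum_{y\in X'}\sqrt{\mu\{y\}}Z_yh(y)$, with independent standard normals $Z_y$. By Bessel's inequality, $x\mapsto(\mathbb P\,Z_yh(x))_{y\in X'}$ is a $C/L$-Lipschitz map into $\mathbb R^{X'}\subseteq\mathbb R^X$. Extend it to $X$ by Kirszbraun's theorem. Definition (3) then gives $\mathbb P\,W(h)\le C\Lambda/L$. From (11),
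$$\Lambda/4-C\le2L\,G(\mu)+C\Lambda/L.$$
Choose for $L$ a large universal constant. □

*Proof of Theorem 9.* – First consider the special case. For each pair $e=\{x,y\}$ from $X\cup\{0\}$, put $\theta_e(f):=(f(x)-f(y))/|x-y|$. For an operator $T$ from the functions vanishing at the origin into $\mathcal L^2(\mu)$, the minimum of $\sum_e\sqrt{\mu k_e^2}$ over representations $Tf=\sum_e\theta_e(f)k_e$ is a norm. Under trace duality, the dual unit ball consists of the operators $z\mapsto\langle z,F_0\rangle$ with $F_0$ as in (3). The norm of the inclusion map therefore equals $\Lambda$, which Lemma 10 bounds.

Next let $\mu$ be any probability measure on $\{1\le|y|<2\}$. Cut the annulus into cells $B$ by a grid of mesh $\epsilon$, and let $\pi_\epsilon$ send each cell to one of its points. Conditioning $W(f)$ on the variables $W(B)$ replaces $f$ by its cell averages. Hence
$$G(\mu\circ\pi_\epsilon^{-1})\le G(\mu)+\sqrt2\,\epsilon\sum\nolimits_B\sqrt{\mu B}\le G(\mu)+C.$$
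The operators $f\mapsto f\circ\pi_\epsilon$, from the Lipschitz functions vanishing at the origin into $\mathcal L^2(\mu)$, thus have nuclear norms at most $C(G(\mu)+1)$. Their limit, the inclusion map, obeys the same bound. Indeed, a bound on the integral norm passes to pointwise limits, and an integral operator into a Hilbert space is nuclear with the same norm [10, Chapters VI and VIII].

In general, let $\mu_j$ be the restriction of $\mu$ to $\{2^j\le|y|<2^{j+1}\}$. The functions $\pm|y|$ show that $2^j\sqrt{\mu_j\mathbb R^2}\le CG(\mu_j)$. After rescaling, we therefore have a representation on the $j$th annulus with cost at most $CG(\mu_j)$.

Members of $\mathcal L_0$ chosen separately on the annuli with even $j$ fit together into a 3-Lipschitz function. The same is true for odd $j$. Thus $\sum_jG(\mu_j)\le6G(\mu)$. Add the representations. □

## 4. Proof of the maximal inequality

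The set $\mathcal L_0$ is compact and metrizable for pointwise convergence, and $f\mapsto\mathcal S_nf$ is continuous on it. We may work with a countable dense subset, for which the null sets in Definition 1 cause no trouble. Every expansion gives
$$\sup_{\mathcal L}|\mathcal S_nf|\le\sum\nolimits_e|\mathcal S_nk_e|\qquad\text{almost surely}.\tag{14}$$
The upper bound in Theorem 2 follows, because $\mathbb P|\mathcal S_nk|\le2\|k\|_{(n)}$.

For the lower bound, consider points $y=(y_1,\dots,y_n)$ and independent random signs $\sigma_i$. Put
$$\mu:=\sum\nolimits_i\delta_{y_i},\qquad\rho(y):=\mathbb P\sup_{\mathcal L_0}\sum\nolimits_i\sigma_if(y_i).$$
Split each Gaussian multiplier in $G(\mu)$ as $Z_i\{|Z_i|\le L\}+Z_i\{|Z_i|>L\}$. Apply the contraction principle [16, Chapter 4] to the first part and Theorem 9 to the second:
$$G(\mu)\le L\rho(y)+C\,\big\|Z_1\{|Z_1|>L\}\big\|_2\,G(\mu).$$
For a large universal $L$, it follows that $G(\mu)\le C\rho(y)$.

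Abbreviate $\mathfrak m_n(P)$ to $\mathfrak m_n$. Place the origin at a point whose coordinates are medians of the marginals of $P$. If $f$ is a coordinate function and the $\xi_i'$ are independent copies of the $\xi_i$, then
$$\sqrt n\,P|f|\le\sqrt n\,\mathbb P|f(\xi_1)-f(\xi_1')|\le C\,\mathbb P\Big|\sum\nolimits_i\sigma_i\,|f(\xi_i)-f(\xi_i')|\Big|\le C\mathfrak m_n.$$
Symmetrization now gives $\mathbb P\rho(\xi)\le2\mathfrak m_n+\sqrt n\,\mathbb P|\xi_1|\le C\mathfrak m_n$.

By Markov's inequality, some realization $y$ of the sample has both $\rho(y)\le C\mathfrak m_n$ and $\sup_{\mathcal L}|\mathcal S_nf|\le3\mathfrak m_n$. An optimal coupling of $P$ with $\mu/n$ provides functions $\phi_i\ge0$ with
$$\sum\nolimits_i\phi_i=1,\qquad P\phi_i=1/n,\qquad n\sum\nolimits_iP\big(\phi_i\,|\cdot-y_i|\big)\le3\mathfrak m_n.$$
Using the representation from Theorem 9 for $\mu$, write
$$f=f(0)+\sum_e\theta_e(f)\sum_ik_e(y_i)\phi_i+\sum_i\phi_i\,\big(f-f(y_i)\big).$$
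By Jensen's inequality, $nP(\sum_ik_e(y_i)\phi_i)^2\le\mu k_e^2$. The first series therefore costs at most $CG(\mu)\le C\mathfrak m_n$.

For the last sum, partition $\mathbb R^2\setminus\{y_i\}$ into Whitney squares $S$, with sides comparable to their distances from $y_i$. For $x\in S$,
$$f(x)-f(y_i)=\big(f(c_S)-f(y_i)\big)+\sum_{Q\subsetneq S}\big(f(c_Q)-f(c_{\widehat Q})\big)\{x\in Q\}.$$
This expands $\phi_i(f-f(y_i))$ in the functions $C\ell_Q\phi_i\{x\in Q\}$, for $Q\subseteq S$, with linear coefficients bounded by $\operatorname{Lip}(f)$. Those functions sum to at most $C\phi_i|x-y_i|$. Measured by the norm $nP|\cdot|$, and summed over $i$, they cost at most $C\mathfrak m_n$. Theorem 2 is proved.

## 5. Proof of the functional CLT

Assume (iv) of Theorem 3. Inequality (14) gives (ii). On a countable dense subset of $\mathcal L_0$,
$$\mathbb P\sup_f\Big|\nu_nf-\sum_{e\le m}\theta_e(f)\nu_nk_e\Big|\le\sum_{e>m}\sqrt{Pk_e^2}\qquad\text{for every }n.\tag{15}$$
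The process is thus approximated, uniformly in $n$, by stochastically bounded elements of a fixed finite-dimensional space. Tightness follows, and it extends to $\mathcal L_0$ by continuity of the paths. The multivariate central limit theorem then gives (i).

To get (v), apply the expansion to each coordinate of $F$:
$$F-PF=\sum\nolimits_e\theta_e(F)(k_e-Pk_e).$$
Linearity implies $|\theta_e(F)|\le1$. The trace in (v) equals $\|F-PF\|_*$, calculated in $\mathcal L^2(P)$, and is therefore at most $\sum_e\sqrt{Pk_e^2}$.

Conversely, each of (i) and (ii) implies (iii), by convergence of the finite-dimensional distributions.

So does (v). Given a finite subset of $\mathcal L$, take an orthonormal basis $\{\psi_j\}$ for the span of its centered members. Let $Z_j$ be the value of the bridge at $\psi_j$, and let $\widehat f$ maximize the bridge over the subset. By Bessel's inequality, $F:=(\mathbb P\,Z_j\widehat f)_j$ is 1-Lipschitz. The expected maximum equals $\sum_jP(F_j\psi_j)\le\|F-PF\|_*$.

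Finally, assume (iii). The isonormal process differs from the bridge by a term $Z\cdot Pf$, with $Z$ standard normal, which is bounded on $\mathcal L_0$. A bounded Gaussian process has an integrable supremum, so $G(P)<\infty$. Theorem 9 gives (iv), which completes the proof of Theorem 3.

Under the assumptions of Corollary 4, inequality (14) still holds, and $\mathbb P|\mathcal S_nk|\le2\kappa\|k\|_{(n)}$. The expected supremum is at most $2\kappa\Lambda_n(P)$, which Theorem 2 bounds. Inequality (15) holds with an extra factor $\kappa$, which gives the tightness.

## 6. Other metric spaces

The proof of Theorem 5 starts with a sequential version of the problem.

Let $Y$ be a finite metric space with points listed as $y_0,\dots,y_k$, and with weights $w_i\ge0$ for $i\ge1$. For a random function $f$ on $Y$, let $\operatorname{sd}_i(f)$ be the conditional standard deviation of $f(y_i)$ given the earlier values. Define the *score* of $f$ as $\mathbb P\sum_iw_i\operatorname{sd}_i(f)$. By Jensen's inequality, conditioning on more information can only decrease the score.

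Call $Y$ *admissible* if it carries a centered Gaussian process $\phi$ with score one, for which $\phi(y_0)=0$ and $\|\phi(y)-\phi(y')\|_2\le d(y,y')$. Let $v(Y)$ be the supremum of the scores of random functions with 1-Lipschitz paths.

LEMMA 11. – *The infimum $v_*$ of $v(Y)$ over admissible spaces is zero.*

*Proof.* – A two-point space shows that $v_*\le1$. Suppose $v_*>0$, and take an admissible $Y$ with $v:=v(Y)$ close to $v_*$. Put $\alpha_i:=\operatorname{sd}_i(\phi)$ and $\lambda_i:=w_i\alpha_i$, so that $\sum\lambda_i=1$. Set $w_i$ to zero when $\lambda_i=0$. Below, $i$ runs over the remaining indices.

*A new space.* Choose a small $s$, then a large $\ell$, and put $d_i:=\alpha_i/s$. The *gadget* on an edge $pq$ of length $2\ell$ consists of a copy of $Y$ together with, for each $i$, a path
$$p,\ y_i^-,\ y_i,\ y_i^+,\ q\qquad\text{with edge lengths}\qquad\ell-d_i,\ d_i,\ d_i,\ \ell-d_i.$$
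Call the two middle edges *short*. On an edge $e$ of another length, scale the gadget by the appropriate factor $\rho_e$.

Start with one edge and build its gadget. Then build gadgets on all the new path edges, continuing for $T$ generations, where
$$\vartheta:=\Big(\ell\sum\nolimits_i\lambda_i/d_i\Big)^{-1},\qquad T:=\lceil1/(4\vartheta s^2)\rceil.$$
Give the resulting space $Y'$ the shortest-path metric, with the distances inside copies of $Y$ also available as steps. List the two initial points first, then the gadgets one after another, generation by generation. Within a gadget use the order of $Y$, with $y_i^\pm$ inserted just before $y_i$.

Define a random descent $e_0,\dots,e_T$ from the initial edge. Given $e_t$, choose path $i$ in its gadget with probability proportional to $\lambda_i/d_i$, then choose an edge of that path with probability proportional to length. The chance of landing on a short edge of path $i$ is $\vartheta\lambda_i$.

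In the gadget on an edge $e$ of generation $t$, give $y_i$ the weight $\mathbb P\{e_t=e\}\,w_i/(T\rho_e)$. All other weights are zero.

*The Gaussian score.* Start with value zero at both initial points. In each gadget, interpolate linearly along the paths, giving the whole copy of $Y$ the midpoint value. Then add $\rho_e$ times an independent copy of $\phi$ on the copy of $Y$. At $y_i^\pm$, add $\rho_e$ times the conditional expectation of that copy of $\phi(y_i)$ given its earlier values. Omit these additions if the descent to $e$ has used at least $1/(2s^2)$ short edges.

The variance of the slope increases by at most $s^2$ on a short edge, and by $O(\ell^{-2})$ on a long edge. As $T=O(\ell)$ for fixed $s$, all slopes have variance at most one. The number of short edges in the descent is binomial with mean close to $1/(4s^2)$. By Chebyshev's inequality, the score is at least $1-Cs^2$.

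*The Lipschitz score.* Let $f$ be a random 1-Lipschitz function on $Y'$, independent of the descent. Let $X_t\in[-1,1]$ be its slope on $e_t$. Let $\mathcal F_t$ be generated by $e_0,\dots,e_t$ and the values of $f$ that precede the gadget on $e_t$. Then $X_t$ is a martingale.

Write $\rho_{e_t}\alpha_i\zeta_{t,i}$ for the conditional standard deviation at the point $y_i$ of that gadget. By the definition of $v$, applied conditionally,
$$\gamma_t:=\mathbb P\Big(\sum\nolimits_i\lambda_i\zeta_{t,i}\Bigm|\mathcal F_t\Big)\le v.$$
The score of $f$ equals $\mathbb P\bar\gamma$, where $\bar\gamma:=T^{-1}\sum_{t<T}\gamma_t$.

Put $\kappa:=288/v_*^2$ and $\Delta:=\kappa(X_{t+1}-X_t)$. Condition on $e_{t+1}$ being a given short edge of path $i$, and on the values preceding $y_i$. Then $\Delta$ has standard deviation $\kappa s\zeta_{t,i}$. For small $s$ it is confined to an interval of length one, because $f(y_i)$ lies within $\rho_{e_t}\operatorname{diam}Y$ of $f(y_0)$. The distance from $\Delta$ to the point of that interval nearest zero is at most $|\Delta|\wedge1$. Its variance is therefore at most the conditional mean of $\Delta^2\wedge1$.

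From the inequality $e^x\ge1+x+(x^2\wedge1)/3$ and Jensen's inequality,
$$\mathbb P(e^\Delta\mid\mathcal F_t)\ge1+\tfrac13\vartheta\kappa^2s^2\gamma_t^2\ge\exp\big(\kappa^2\gamma_t^2/(24T)\big)\qquad\text{for large }T.$$
Thus $\exp(\kappa X_t-\kappa^2\sum_{u<t}\gamma_u^2/(24T))$ is a submartingale, which implies
$$\mathbb P\exp(-\kappa^2\bar\gamma^2/24)\ge e^{-2\kappa}.$$
When $\bar\gamma>v_*/2$ the integrand is less than $e^{-3\kappa}$. Hence $\mathbb P\{\bar\gamma\le v_*/2\}\ge\pi:=e^{-2\kappa}-e^{-3\kappa}$, and the score of $f$ is at most $v-\pi v_*/2$.

After its weights are rescaled, $Y'$ is admissible, with
$$v(Y')\le\frac{v-\pi v_*/2}{1-Cs^2}.$$
For $v$ close enough to $v_*$ and $s$ small enough, the bound is less than $v_*$, a contradiction. □

*Proof of Theorem 5.* – Take an admissible $Y$ with $v(Y)$ small. Form a space whose points are the words $\tau$ of length $|\tau|\le k$ in an alphabet of $M$ letters. Join each word of length $i$ to its prefix of length $j$ by an edge of length $d(y_i,y_j)$, and use the shortest-path metric. Put $\mu\{\tau\}:=(w_iM^{-i})^2$ when $|\tau|=i\ge1$. The total mass $|\mu|$ tends to zero as $M\to\infty$. Let $P:=\mu/|\mu|$ and
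$$W(f):=\sum\nolimits_{|\tau|\ge1}w_{|\tau|}M^{-|\tau|}Z_\tau f(\tau),$$
with independent standard normals $Z_\tau$.

Let $f$ be 1-Lipschitz and zero at the empty word. Use bars for averages over the $M$ one-letter extensions of a word, and let $\sigma$ be the standard deviation of $f$ over those extensions. Then
$$\overline{Zf}\le\sigma+\Big(\big|(\overline{Z^2})^{1/2}-1\big|+|\overline Z|\Big)\operatorname{diam}Y.$$
Along a uniformly random branch, $f$ defines a random 1-Lipschitz function on $Y$. The terms $\sigma$ therefore contribute at most $v(Y)$ to $W(f)$. It follows that $\mathbb P\sup_fW(f)\le v(Y)+o(1)$ as $M\to\infty$. By Jensen's inequality, the same bound holds for the bridge $B(f):=W(f-Pf)$.

On the other hand, write $\phi(y_i)=\sum_{1\le j\le i}L_{ij}Z_j$ with $L_{ii}=\operatorname{sd}_i(\phi)$. Define $\Phi(\tau):=\sum_jL_{|\tau|j}Z_{\tau|j}$, where $\tau|j$ is the prefix of length $j$. The increments of $\Phi$ are bounded in $L^2$ by the metric. Also $\mathbb P\,W(\Phi)=1$, so that $\mathbb P\,B(\Phi)=1-o(1)$.

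For any expansion, linearity gives $\|\theta_e(\Phi)\|_2\le1$, and hence
$$1-o(1)=\sum\nolimits_e\mathbb P\,\theta_e(\Phi)B(k_e)\le\sum\nolimits_e\sqrt{\mu k_e^2}.$$
Once $nP\{\tau\}\ge1$ for every atom, $\|k\|_{(n)}=\sqrt{nPk^2}$ for all $k$. Moreover $\mathfrak m_n(P)\sqrt{|\mu|/n}$ converges to $\mathbb P\sup_fB(f)$. Consequently
$$\liminf_{n\to\infty}\frac{\Lambda_n(P)}{\mathfrak m_n(P)}\ge\frac{1-o(1)}{v(Y)+o(1)},$$
which can be made arbitrarily large. □

## 7. Some history

Dudley [12] bounded suprema over Lipschitz classes by means of nested partitions. That method, which corresponds to one particular kind of expansion, underlies many later bounds, such as those of Fournier and Guillin [13].

On the real line the theory is complete. Giné and Zinn [14] gave necessary and sufficient conditions for the fCLT for bounded Lipschitz classes. Del Barrio, Giné, and Matrán [8] studied the Wasserstein distance, for which the condition is finiteness of $\int\sqrt{F(1-F)}$, with $F$ the distribution function. Bobkov and Ledoux [4] gave two-sided bounds for every distribution and sample size. Theorems 2 and 3 are planar counterparts of those results. I know of no earlier characterization of either kind for general planar distributions. See [9] for a recent survey of the limit theory.

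The order $\sqrt{n\log n}$ for the uniform distribution is due to Ajtai, Komlós, and Tusnády [2]. Talagrand [19] extended the upper bound to all distributions on the square, and his book [20] explains the connection with ellipsoids. The idea that planar matching is governed by a linear equation was put forward by Caracciolo, Lucibello, Parisi, and Sicuro [6]. Ambrosio, Stra, and Trevisan [3] made it rigorous for uniform measures and quadratic cost, and Bobkov and Ledoux [5] gave a Fourier version. Theorem 2 shows that a linear scheme adapted to $P$ gives the right order for every planar distribution with a finite first moment.

Several ingredients of the proofs are borrowed. Adding random increments scale by scale, and stopping when the slope grows too large, is the classical route to the lower bound for the uniform distribution [2, 20]. The tree in Section 3 is a corona decomposition, in the style of David and Semmes [7]. Lipschitz truncation by maximal functions is a standard device [1], which was applied to matching in [3]. Repeated replacement of edges is a familiar source of examples in metric geometry [15]. The pair of norms in Definition 1, and the question of how little one needs to know about the probability model, come from Pollard [18].

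## REFERENCES

[1] E. Acerbi, N. Fusco, Semicontinuity problems in the calculus of variations, Arch. Rational Mech. Anal. 86 (1984) 125–145.

[2] M. Ajtai, J. Komlós, G. Tusnády, On optimal matchings, Combinatorica 4 (1984) 259–264.

[3] L. Ambrosio, F. Stra, D. Trevisan, A PDE approach to a 2-dimensional matching problem, Probab. Theory Related Fields 173 (2019) 433–477.

[4] S. Bobkov, M. Ledoux, One-dimensional empirical measures, order statistics, and Kantorovich transport distances, Mem. Amer. Math. Soc. 261 (2019), no. 1259.

[5] S. Bobkov, M. Ledoux, A simple Fourier analytic proof of the AKT optimal matching theorem, Ann. Appl. Probab. 31 (2021) 2567–2584.

[6] S. Caracciolo, C. Lucibello, G. Parisi, G. Sicuro, Scaling hypothesis for the Euclidean bipartite matching problem, Phys. Rev. E 90 (2014) 012118.

[7] G. David, S. Semmes, Analysis of and on Uniformly Rectifiable Sets, American Mathematical Society, Providence, 1993.

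[8] E. del Barrio, E. Giné, C. Matrán, Central limit theorems for the Wasserstein distance between the empirical and the true distributions, Ann. Probab. 27 (1999) 1009–1071.

[9] E. del Barrio, A. González-Sanz, J.-M. Loubes, D. Rodríguez-Vítores, Distributional limit theory for optimal transport, arXiv:2505.19104, 2025.

[10] J. Diestel, J.J. Uhl, Vector Measures, American Mathematical Society, Providence, 1977.

[11] J.R. Dorronsoro, A characterization of potential spaces, Proc. Amer. Math. Soc. 95 (1985) 21–31.

[12] R.M. Dudley, The speed of mean Glivenko–Cantelli convergence, Ann. Math. Statist. 40 (1969) 40–50.

[13] N. Fournier, A. Guillin, On the rate of convergence in Wasserstein distance of the empirical measure, Probab. Theory Related Fields 162 (2015) 707–738.

[14] E. Giné, J. Zinn, Empirical processes indexed by Lipschitz functions, Ann. Probab. 14 (1986) 1329–1338.

[15] U. Lang, C. Plaut, Bilipschitz embeddings of metric spaces into space forms, Geom. Dedicata 87 (2001) 285–307.

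[16] M. Ledoux, M. Talagrand, Probability in Banach Spaces: Isoperimetry and Processes, Springer, New York, 1991.

[17] M. Ossiander, A central limit theorem under metric entropy with $L_2$ bracketing, Ann. Probab. 15 (1987) 897–919.

[18] D. Pollard, Maximal inequalities via bracketing with adaptive truncation, Ann. Inst. H. Poincaré Probab. Statist. 38 (2002) 1039–1052.

[19] M. Talagrand, The Ajtai–Komlós–Tusnády matching theorem for general measures, in: Probability in Banach Spaces 8, Birkhäuser, Boston, 1992, pp. 39–54.

[20] M. Talagrand, Upper and Lower Bounds for Stochastic Processes, 2nd edition, Springer, Cham, 2021.
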